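# The Decay Rate of Locally Elastic Stability for Gaussian Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally elastic stability lets the sensitivity of the loss depend on both the deleted example and the test example. It is meant to express that an example has little effect on dissimilar ones. For support vector machines with a Gaussian kernel, however, the known bound is the same for all pairs of examples. We ask how fast the sensitivity actually decays with distance, and we determine the exponent, including its leading constant. With $m$ examples and at a distance of $R$ bandwidths, the exponent is, up to lower-order terms,
$$\Big((\log m)^{3/2}+\tfrac{3\pi}{8}R\Big)^{2/3}-\log m .$$
The upper bound holds for every convex Lipschitz loss and does not depend on the dimension. Matching lower bounds hold for support vector regression and classification at distances up to a power of $m$. In particular, the influence of an example becomes polynomially small only at distance of order $(\log m)^{3/2}$, although the kernel does so at distance of order $(\log m)^{1/2}$.

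## 1 Introduction

How much a single training example can change a learned predictor is a basic question in learning theory. Bousquet and Elisseeff (2002) measure this change by one number, the uniform stability, and the generalization bounds that this number implies are now well understood. Motivated by the local elasticity of neural networks (He and Su, 2020), Deng, He and Su (2021) replace the number by a function $\beta_m(z',z)$ of the deleted example $z'$ and the test example $z$. Their *locally elastic stability* is useful when this function is small for most pairs.

The functions that they derive for concrete algorithms do not depend on how similar $z'$ and $z$ are. For a kernel machine with a $\sigma$-Lipschitz loss and regularization parameter $\lambda$, their Lemma 4.1 gives
$$\beta_m(z',z)=\frac{\sigma^2}{2\lambda m}\sqrt{K(x',x')K(x,x)}.\tag{1}$$
For the Gaussian kernel this is a constant. We therefore ask: *how local is the Gaussian support vector machine (SVM)? What is its smallest locally elastic stability, as a function of the distance between the two examples?*

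### 1.1 A Motivating Example

One might guess that the square root in (1) can be replaced by $K(x',x)=e^{-R^2/2}$, where $R=\|x-x'\|$. Consider regression with the $\tau$-insensitive loss and $\lambda m\tau\ge1$. The training set contains $z'=(x',2\tau)$ and $(t,-\tau)$, where $t$ is the midpoint of $x'$ and $x$. All other labels are zero.

Without $z'$, the SVM returns the zero function. With $z'$, it returns
$$\frac{1}{2\lambda m}\big(K(x',\cdot)-K(x',t)K(t,\cdot)\big).$$
The prediction at $x$ thus changes by $(e^{-R^2/4}-e^{-R^2/2})/(2\lambda m)$, far more than the guess allows. The example at $t$ has acted as a relay. The problem is to determine what $m-1$ relays can achieve, given that the dual coefficient of each is bounded.

### 1.2 Our Contribution

We first prove that every Gaussian kernel machine with a convex Lipschitz loss has a locally elastic stability that decays with the exponent displayed in the abstract (Theorem 3.1). We then construct training sets that attain this exponent (Theorem 3.2). The decay is exponential with rate $\pi/(4\sqrt{\log m})$ at first, and turns into a stretched exponential with exponent $(3\pi R/8)^{2/3}$.

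We also show that this behavior needs both the kink in the loss and the smoothness of the kernel. With a smooth loss, or with a Matérn kernel, the decay is exponential uniformly in $m$.

### 1.3 Related Work

Generalization under uniform stability has been sharpened by Feldman and Vondrák (2019), Bousquet et al. (2020), and Nguyen-Cung and Nguyen (2026), with a matching lower bound by Dewasurendra (2026). These works take the stability parameter as given. For the parameter itself, (1) is the best bound we know for the Gaussian SVM. The influence function bounds of Christmann and Steinwart (2004) likewise give boundedness without decay.

Decay has been studied for linear kernel methods. Hangelbroek et al. (2010) prove exponential decay of Lagrange functions for Sobolev kernels on quasi-uniform designs. Stein (2011) studies when nearby observations screen distant ones, and Karvonen and Oates (2026) emphasize that the Gaussian kernel turns local information into global information. Closest to our question, Cai et al. (2024) bound the Gaussian posterior covariance between distant points, with constants that depend on the inverse Gram matrix of the design. Locally elastic stability calls for a bound over all designs, here for a nonlinear method with bounded dual coefficients.

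Our upper bounds build on the exponential weights of Combes and Thomas (1973) and Agmon (1982), and on the description of the Gaussian RKHS by entire functions (Steinwart et al., 2006). Our lower bound uses the reduction of equally spaced Gaussians to polynomials, as in Platte and Driscoll (2005).

## 2 Locally Elastic Stability of Kernel Machines

Let $K$ be a kernel on $\mathbb R^d$ with $K(t,t)=1$ and reproducing kernel Hilbert space (RKHS) $\mathcal H$. Write $k_t=K(t,\cdot)$. For $z=(x,y)$, the loss is $l(f,z)=c_l(f(x),y)$, where $c_l(\cdot,y)$ is convex and $\sigma$-Lipschitz on $\mathbb R$. Given $S=\{z_1,\dots,z_m\}$, the algorithm returns
$$\mathcal A_S=\arg\min_{f\in\mathcal H}\ \frac1m\sum_{j=1}^m l(f,z_j)+\lambda\|f\|^2 .$$
As in the proof of (1), $\mathcal A_{S^{-i}}$ minimizes the same objective with the $i$th term omitted and the factor $1/m$ retained.

**Definition 2.1.** The *optimal locally elastic stability* is
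$$\beta_m^*(z',z)=\sup\big\{|l(\mathcal A_S,z)-l(\mathcal A_{S^{-i}},z)|:\ |S|=m,\ z_i=z'\big\}.$$

The algorithm has locally elastic stability $\beta_m$ in the sense of Deng et al. (2021) exactly when $\beta_m\ge\beta^*_m$. The effect of a deletion has the following structure.

**Definition 2.2.** A *response* to $x'$ is a finite sum $u=\sum_{j\ge0}b_jk_{t_j}$ such that $t_0=x'$, $|b_0|\le1$, and $b_ju(t_j)\le0$ for every $j\ge1$. Its *mass* is $\sum_j|b_j|$.

Every response has $\|u\|\le1$, because $\|u\|^2=\sum_jb_ju(t_j)\le b_0u(x')\le\|u\|$. Hence, for all weights $\phi_j\ge0$,
$$\sum_j\phi_jb_ju(t_j)\le\phi_0.\tag{2}$$

**Lemma 2.1.** *The function $u=\frac{2\lambda m}{\sigma}(\mathcal A_S-\mathcal A_{S^{-i}})$ is a response to $x_i$ of mass at most $2m$. The loss at $z$ changes by at most $\frac{\sigma^2}{2\lambda m}|u(x)|$.*

*Proof.* By optimality, $2\lambda m\mathcal A_S=-\sum_jg_jk_{x_j}$ and $2\lambda m\mathcal A_{S^{-i}}=-\sum_{j\ne i}g_j'k_{x_j}$. Here $g_j,g_j'\in[-\sigma,\sigma]$ are subgradients of $c_l(\cdot,y_j)$ at the two predictions. Subtract, and note that $(g_j-g_j')u(x_j)\ge0$ by monotonicity of subgradients. The last claim is the Lipschitz property. ∎

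## 3 Stability Bounds

**Assumptions.** In this section $K(t,t')=e^{-\|t-t'\|^2/2}$, so distances are measured in bandwidths. For $z=(x,y)$ and $z'=(x',y')$, write
$$R=\|x-x'\|,\qquad L=\log m,\qquad \Omega=\sqrt{L+R^{2/3}},\qquad \Phi=\Big(L^{3/2}+\frac{3\pi}8R\Big)^{2/3}-L.$$
The symbols $c,C,m_0$ denote positive universal constants, which may change from line to line.

**Theorem 3.1 (Upper bound).** *For every $d\ge1$, $m\ge3$, $\lambda>0$, and every convex $\sigma$-Lipschitz cost,*
$$\beta_m^*(z',z)\le\frac{\sigma^2}{\lambda m}\exp\big(-\Phi+C\Phi^{5/6}\big).$$

**Theorem 3.2 (Lower bound).** *Let $m\ge m_0$ and $R\le cm^{3/4}$. Consider either of the following settings, in which $\sigma=1$.*

*(a) Regression: $d\ge2$, $c_l(a,y)=(|a-y|-\tau)_+$, the labels range over a symmetric interval, $\lambda m\tau\ge1$, and $|y|,|y'|\ge2\tau$.*

*(b) Classification: $d\ge3$, $c_l(a,y)=(1-ya)_+$, the labels are $\pm1$, $\Omega^3/m\le\lambda\le\Omega^{-7}$, and $y=y'$.*

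*Then*
$$\beta_m^*(z',z)\ge\frac1{\lambda m}\exp\big(-\Phi-C\Phi^{3/4}-C\log\log m\big).$$

If $\lambda=m^{-a}$ with $0<a<1$, the condition in (b) holds for large $m$ and all $R$ up to a power of $m$. In both settings, the two theorems give
$$-\log\big(\lambda m\,\beta^*_m(z',z)\big)=\Phi+O\big(\Phi^{5/6}+\log\log m\big).$$
The exponent has two regimes:
$$\Phi\sim\frac{\pi R}{4\sqrt{\log m}}\quad\text{if }R\ll(\log m)^{3/2},\qquad \Phi\sim\Big(\frac{3\pi R}8\Big)^{2/3}\quad\text{if }R\gg(\log m)^{3/2}.$$

**Corollary 3.1 (Radius of influence).** *Fix $a>0$. In setting (a), as $m\to\infty$, the supremum of the distances at which $\lambda m\beta_m^*\ge m^{-a}$ is*
$$(1+o(1))\,\frac8{3\pi}\big((1+a)^{3/2}-1\big)(\log m)^{3/2}.$$

*Proof.* Solve $\Phi=aL$ for $R$. The error terms in both theorems are $o(\Phi)$ when $\Phi\ge aL/2$. ∎

By comparison, the kernel falls to $m^{-a}$ at distance $\sqrt{2a\log m}$.

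**Remark 3.1.** The following picture guides the proofs, which are given in the Appendix. A row of relays with spacing $\pi/(2Y)$ damps a signal at rate $\pi/(4Y)$, and needs dual coefficients $e^{Y^2}$ times larger than the signal. Once the signal has fallen to $e^{-\Phi}$, a sample of size $m$ can afford $Y^2=L+\Phi$. A weaker signal can therefore use a finer and less lossy row. This leads to
$$\frac{d\Phi}{dR}=\frac{\pi}{4\sqrt{L+\Phi}},$$
whose solution is our exponent. For the lower bound, we join rows of different spacings at right angles, where the Gaussian kernel has an exact Markov property. For the upper bound, we extend the response to the complex plane and show that locally it is concentrated in a strip of half-width about $Y$.

## 4 Comparisons with Other Bounds and Other Kernel Machines

### 4.1 Uniform Stability

The quantity that drives the generalization bound of Deng et al. (2021) is the averaged sensitivity $\sup_{z'}\mathbb E_z\beta_m(z',z)$. It also dominates hypothesis stability and error stability. For the Gaussian kernel, (1) bounds it only by the uniform stability. Theorem 3.1 does better when the bandwidth is small.

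**Corollary 4.1.** *Suppose that the Gaussian kernel has bandwidth $\rho$ and the inputs have a density bounded by $p_{\max}$. Then, with $C_d$ depending only on $d$,*
$$\sup_{z'}\mathbb E_z\beta_m^*(z',z)\le C_d\,p_{\max}\big(\rho\sqrt{\log m}\big)^d\,\frac{\sigma^2}{\lambda m}.$$

*Proof.* We have $-\Phi+C\Phi^{5/6}\le C-\Phi/2$ and $\Phi\ge c\min\{R/\sqrt L,R^{2/3}\}$. Integrate over $x$, with $R=\|x-x'\|/\rho$. ∎

The dependence of the decay on $m$ matters. Assumption 3.1 of Deng et al. (2021) takes $\beta_m=\beta/m$ with $\beta$ independent of $m$. Choosing $m=\lceil e^{R^2}\rceil$ in Theorem 3.2(a) shows that any such $\beta$ is at least $R^{-C}/\lambda$ for large $R$.

### 4.2 Smooth Losses

**Proposition 4.1.** *Let $K$ be Gaussian, and suppose also that $c_l(\cdot,y)$ has a $\gamma$-Lipschitz derivative. Then*
$$\beta_m^*(z',z)\le\frac{3\sigma^2}{2\lambda m}\exp\left(-\frac{R}{\sqrt{2\log(3+3\gamma/(2\lambda))}}\right).$$

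Here $\sigma$ only needs to bound the derivative over the range of the learned functions. The result therefore covers regularized least squares with bounded labels.

### 4.3 Matérn Kernels

**Proposition 4.2.** *Let $K$ be translation invariant, with spectral density proportional to $(1+\|\omega\|^2)^{-\nu}$ and $\nu>\max\{1,d/2\}$. Then, for every convex $\sigma$-Lipschitz cost,*
$$\beta_m^*(z',z)\le\frac{\sigma^2}{\lambda m}\exp\Big(-R\sin\frac{\pi}{2\nu}\Big).$$

This includes the Laplace kernel in dimension $d\ge2$, for which $\nu=(d+1)/2$.

## 5 Conclusion and Future Work

We have determined the rate at which the locally elastic stability of the Gaussian SVM decays with distance. The machine is local, but much less so than its kernel.

Our lower bound uses two dimensions for regression and three for classification, and we have not optimized the error terms. Like the definition itself, our results concern the worst training set. It would be interesting to find the decay for a typical sample from a smooth distribution, and for kernels whose smoothness lies between Matérn and Gaussian.

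# Appendix

## A Technical Details

Both main proofs replace $L$ by a number $L'\ge L$. Given $L'$, define for $s\ge0$
$$Y(s)=\big(L'^{3/2}+\tfrac{3\pi}8s\big)^{1/3},\qquad \Psi(s)=Y(s)^2-L'.$$
Then $\Psi'=\pi/(4Y)$ and $\Psi''=-\pi^2/(32Y^4)$. Since $Y$ increases with $L'$,
$$\Phi-(L'-L)\le\Psi(R)\le\Phi.\tag{3}$$
We also use the elementary bounds
$$R^{2/3}-L\le\Phi\le1.2\,R^{2/3},\qquad \Omega^2\le2(L+\Phi).\tag{4}$$

### A.1 Proof of Theorem 3.1

Apply the next lemma to half of the response in Lemma 2.1.

**Lemma A.1.** *Every response $u$ to $x'$ of mass at most $m$ satisfies $|u(x)|\le\exp(-\Phi+C\Phi^{5/6})$.*

*Proof.* Since $|u(x)|\le1$, we may assume that $\Phi$, and hence $\Omega$, exceeds a large universal constant. Put
$$\delta=(2/\Phi)^{1/6},\qquad\varepsilon=\Omega^{-3},\qquad L'=\max\{L,\delta R^{2/3}\}.$$
By (4), $\Omega^{-1/3}\le\delta\le1/8$. On $[0,R]$ we have
$$\delta\Omega^2/2\le Y^2\le2\Omega^2,\qquad\text{and therefore}\qquad \delta\varepsilon Y^4\ge1/4.\tag{5}$$

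**Passing to the complex plane.** Write $\zeta=s+i\xi$. Let $\mathcal F$ be the space of entire functions with
$$\|G\|_{\mathcal F}^2=\frac1\pi\int|G(\zeta)|^2e^{-2\xi^2}\,ds\,d\xi<\infty.$$
Multiplication by $e^{\zeta^2/2}$ identifies $\mathcal F$ with the Bargmann–Fock space, whose reproducing kernel is $e^{\zeta\bar\zeta'}$. Hence $|G(\zeta)|e^{-\xi^2}\le\|G\|_{\mathcal F}$, and $G(s)=\langle G,e^{-(\cdot-s)^2/2}\rangle_{\mathcal F}$ for real $s$. We apply these facts coordinatewise to vector-valued functions.

Choose coordinates with $x'=0$ and $x=Re_1$, and write $t_j=(s_j,t_j^\perp)$. Take real unit vectors $v_j$ with $\langle v_j,v_k\rangle=\exp(-\|t_j^\perp-t_k^\perp\|^2/2)$, and set
$$U(\zeta)=\sum_jb_je^{-(\zeta-s_j)^2/2}v_j.$$
Then $u(t_j)=\langle U(s_j),v_j\rangle$, $u(x)=\langle U(R),v_0\rangle$, and $\|U(\zeta)\|\le me^{\xi^2/2}$.

**A barrier.** Let $B=(1-4\delta)\Psi$ on $[0,R]$. Extend it to a $C^1$ function on $\mathbb R$ by
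$$B'(s)=B'(0)\ \text{ for }s<0,\qquad B'(s)=\big(B'(R)-\varepsilon(s-R)\big)_+\ \text{ for }s>R.$$
The function $B$ is bounded above, and $B'$ is $\varepsilon$-Lipschitz by (5). The maximum
$$A=\max_\zeta\|U(\zeta)\|e^{-\xi^2+B(s)}$$
is attained at some $\zeta^*=s^*+i\xi^*$. We claim that $A^2\le2/\delta$. We may assume $A\ge1$.

Let $\bar s$ be the point of $[0,R]$ closest to $s^*$, and put
$$\alpha=B'(s^*),\qquad \bar Y=Y(\bar s),\qquad Z=(1+\delta)\bar Y.$$
Then $0\le\alpha\le(1-4\delta)\pi/(4\bar Y)$. The function $B+B'^2/(2\varepsilon)$ increases on $(-\infty,0]$ and is constant on $[R,\infty)$. With (5), this gives
$$L+B(s^*)+\frac{\alpha^2}{4\varepsilon}\le\bar Y^2+\frac{\pi^2}{32\varepsilon\bar Y^2}\le(1+2\delta)\bar Y^2\le Z^2.\tag{6}$$

Define
$$\psi(\zeta)=\exp\big(B(s^*)+\alpha(\zeta-s^*)-\varepsilon(\zeta-s^*)^2\big),\qquad V=\psi U/A.$$
Because $B'$ is $\varepsilon$-Lipschitz,
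$$\log|\psi(\zeta)|\le B(s)-\tfrac\varepsilon2(s-s^*)^2+\varepsilon\xi^2.$$
In particular, $\psi(0)\le1$. The definition of $A$ gives the first bound below, and the mass bound together with (6) gives the second:
$$\|V(\zeta)\|\le e^{(1+\varepsilon)\xi^2-\varepsilon(s-s^*)^2/2},\qquad\|V(\zeta)\|\le e^{Z^2+(1/2+\varepsilon)\xi^2}.\tag{7}$$

**Concentration in a rectangle.** Let $M(\xi)=\log\sup_s\|V(s+i\xi)\|$. This function is even, and it is convex by Hadamard's three-lines theorem. By (7), $M(Z)\le(1+\varepsilon)Z^2$ and $M(2Z)\le(3+4\varepsilon)Z^2$. Since $\varepsilon Z^2\le1$, interpolation gives
$$M(\xi)-\xi^2\le4-(\xi-Z)^2\qquad\text{for }Z\le\xi\le2Z.$$
Directly from (7), $M(\xi)-\xi^2$ is at most $1$ for $|\xi|\le Z$, and at most $-\xi^2/8$ for $|\xi|\ge2Z$. Thus
$$\|V(\zeta)\|e^{-\xi^2}\le\exp\big(4-(|\xi|-Z)_+^2/8\big)$$
everywhere. Multiply this by the first bound in (7), and use $\varepsilon\xi^2\le2+(|\xi|-Z)_+^2/16$. We obtain
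$$\|V(\zeta)\|^2e^{-2\xi^2}\le\exp\Big(6-\frac{(|\xi|-Z)_+^2}{16}-\frac{\varepsilon(s-s^*)^2}2\Big).\tag{8}$$

Let $\mu$ be the measure with density $\pi^{-1}\|V\|^2e^{-2\xi^2}$. Its total mass is at least $\|V(\zeta^*)\|^2e^{-2\xi^{*2}}\ge1$. Consider the rectangle
$$E=\Big\{|\xi|\le(1+2\delta)\bar Y,\quad|s-s^*|\le\frac{\pi\delta}{8\varepsilon\bar Y}\Big\}.$$
By (5), $\delta^2\bar Y^2\ge\Omega/2$ and $\delta^2/(\varepsilon\bar Y^2)\ge\Omega^{1/3}/2$. Integrating (8) therefore gives
$$\mu(E^c)\le C\Omega^{5/2}e^{-c\Omega^{1/3}}\le\delta/4.$$

**Using the sign condition.** The argument of $\psi^2$ is $\vartheta=2\xi\,(\alpha-2\varepsilon(s-s^*))$. On $E$,
$$|\vartheta|\le\tfrac\pi2(1+2\delta)(1-3\delta)\le\tfrac\pi2(1-\delta),$$
so $\cos\vartheta\ge\delta$ there. Hence $\int\cos\vartheta\,d\mu\ge\delta(1-\delta/4)-\delta/4\ge\delta/2$.

On the other hand, the coordinates of $\psi^2U$ belong to $\mathcal F$. The reproducing property and (2) give
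$$A^2\int\cos\vartheta\,d\mu=\operatorname{Re}\langle\psi^2U,U\rangle_{\mathcal F}=\sum_j\psi(s_j)^2b_ju(t_j)\le\psi(0)^2\le1.$$
This proves $A^2\le2/\delta$.

**Conclusion.** If $L'>L$, then (4) gives $\Phi\ge R^{2/3}/2$, so $L'-L\le2\delta\Phi$. In all cases, (3) yields $B(R)\ge(1-6\delta)\Phi$. Therefore
$$|u(x)|\le Ae^{-B(R)}\le\sqrt{2/\delta}\;e^{-(1-6\delta)\Phi},$$
and the choice of $\delta$ finishes the proof. ∎

### A.2 Proof of Theorem 3.2

For a finite set $T$, let $K_T(w,\cdot)$ be the unique function of the form $k_w+\sum_{t\in T}b_tk_t$ that vanishes on $T$. It is an orthogonal projection of $k_w$, so $0\le K_T(w,w)\le1$. We begin with a single row of relays.

**Lemma A.2.** *Let $0<h\le1/2$, let $N$ be an integer, and suppose that $r=Nh$ satisfies $e^{rh}\ge8/h^2$. Every segment $[w,w']$ of length $r$ contains a set $T$ of fewer than $N$ interior points, symmetric about the midpoint, such that*
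$$\frac{h^4}{15}e^{-rh/2}\le|K_T(w,w')|\le e^{-rh/2}K_T(w,w).$$
*The coefficients of $K_T(w,\cdot)$ satisfy $|b_t|\le e^{\pi^2/(4h^2)}$.*

*Proof.* Identify the segment with $[0,r]$. Put
$$q=e^{-h^2},\qquad(q)_j=\prod_{i=1}^j(1-q^i),\qquad p=\lfloor h^{-2}\log2\rfloor,\qquad n=N-2p-1.$$
Then $q^n\le4e^{h^2-rh}\le0.65h^2$, so $n\ge1$ and $pq^n\le1/2$. Take $T=\{(p+j)h:1\le j\le n\}$.

With $X=e^{hs}$, we have $k_{jh}(s)=q^{j^2/2}e^{-s^2/2}X^j$. Define
$$\Pi(X)=\prod_{j=1}^n(1-q^{p+j}X),\qquad\Sigma(X)=\sum_{i=0}^p\frac{(q)_{n+i-1}}{(q)_i(q)_{n-1}}(q^{p+1}X)^i.$$
By the $q$-binomial theorem, $\Sigma$ is the Taylor polynomial of $1/\Pi$ of degree $p$. Hence $\Pi\Sigma-1$ involves only $X^{p+1},\dots,X^{p+n}$, and
$$K_T(0,s)=e^{-s^2/2}\Pi(X)\Sigma(X).$$
Since $|\Pi(q^{-N})|=q^{-nN/2}\Pi(1)$, we get
$$K_T(0,0)=\Pi(1)\Sigma(1),\qquad|K_T(0,r)|=e^{-rh/2}\,\Pi(1)\,q^{pN}\Sigma(q^{-N}).$$
The coefficients of $\Sigma$ are positive, so $q^{pN}\Sigma(q^{-N})$ lies between the leading coefficient and $\Sigma(1)$. This proves the upper bound. With $Q=q^{p(p+1)/2}/(q)_p$, it also gives
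$$e^{rh/2}|K_T(0,r)|\ge Q^2(q)_{n+p}\prod_{i=n}^{n+p-1}(1-q^i)\ge\tfrac12Q^2(q)_\infty.\tag{9}$$

Now $\log Q=\sum_{i=1}^pg(ih^2)$, where $g(s)=-\log(e^s-1)$. On $(0,\log2]$, the function $g$ is nonnegative, decreasing and at most $\log(1/s)$, and its integral is $\pi^2/12$. Also $\int_0^\infty\log(1-e^{-s})\,ds=-\pi^2/6$. Comparing sums with integrals gives
$$\frac{h^2}e\,e^{\pi^2/(12h^2)}\le Q\le e^{\pi^2/(12h^2)},\qquad(q)_\infty\ge e^{-\pi^2/(6h^2)}.$$
The exponential factors in (9) cancel, leaving $h^4/(2e^2)\ge h^4/15$.

Finally, the Gram matrix is symmetric, so $-b_t$ is the value at $0$ of the Lagrange function of $t$ in $\operatorname{span}\{k_{t'}:t'\in T\}$. For $t=(p+j)h$, that function is proportional to $e^{-s^2/2}X^{p+1}\Pi(X)/(1-q^{p+j}X)$. Dividing its value at $0$ by its value at $t$ gives
$$|b_t|=\frac{q^{p^2/2+p+j/2}\,(q)_{n+p}}{(1-q^{p+j})\,(q)_p\,(q)_{j-1}\,(q)_{n-j}}\le\frac Q{(q)_j}\le e^{\pi^2/(4h^2)}.\qquad∎$$

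Next we join rows along mutually orthogonal directions.

**Lemma A.3.** *Let $w_0,\dots,w_P$ be a polygonal path with mutually orthogonal segments. Let $T_i$ be a finite, possibly empty, set of interior points of the $i$th segment, and put*
$$T=\bigcup_iT_i,\qquad\theta_i=K_{T_i}(w_{i-1},w_i),\qquad v_i=K_{T_i}(w_i,w_i).$$
*There are numbers $a_i,a_i'$ with $a_1=1$, $a_{P+1}=K_T(w_0,w_P)$, and*
$$|\theta_ia_i|\le|a_{i+1}|\le|\theta_ia_i|/v_i,\qquad|a_i'|\le|a_{i+1}|.$$
*The coefficients of $K_T(w_0,\cdot)$ on $T_i$ are those of $a_iK_{T_i}(w_{i-1},\cdot)+a_i'K_{T_i}(w_i,\cdot)$.*

*Proof.* If $t$ precedes $w_i$ on the path and $t'$ follows it, Pythagoras' theorem gives $K(t,t')=K(t,w_i)K(w_i,t')$.

Write $u=K_T(w_0,\cdot)=k_{w_0}+\sum_tb_tk_t$. Let $a_i$ be the value at $w_{i-1}$ of $k_{w_0}$ plus the terms from $T_1,\dots,T_{i-1}$. Let $a_i'$ be the value at $w_i$ of the terms from $T_{>i}=T_{i+1}\cup\dots\cup T_P$. By the factorization, on the $i$th segment
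$$u=a_ik_{w_{i-1}}+a_i'k_{w_i}+\sum_{t\in T_i}b_tk_t.$$
This vanishes on $T_i$, which proves the claim about the coefficients. Evaluating at $w_i$ gives
$$a_{i+1}+a_i'=\theta_ia_i+v_ia_i'.$$
In the same way, $u=a_{i+1}K_{T_{>i}}(w_i,\cdot)$ on the path from $w_i$ onward. Hence $a_i'=-\mu_ia_{i+1}$, where $\mu_i=1-K_{T_{>i}}(w_i,w_i)\in[0,1]$. It follows that
$$\big(1-\mu_i(1-v_i)\big)a_{i+1}=\theta_ia_i,$$
and the factor on the left lies in $[v_i,1]$. ∎

We now fold such a path into the plane. Put $\epsilon_0=\exp(-\Omega^{5/2}/3)$. Since $m\ge m_0$, we may take $\Omega$ to be large.

**Lemma A.4.** *Let $m\ge m_0$, and let $x,x'\in\mathbb R^2$ be at distance $R\le cm^{3/4}$. There is a function $u=k_{x'}+\sum_{j=1}^nb_jk_{t_j}$ with*
$$n\le m/4,\qquad|b_j|\le1,\qquad\|t_j-x'\|\le2R,\qquad|u(t_j)|\le\epsilon_0,$$
*such that $|u(x)|\ge\exp(-\Phi-C\Phi^{3/4}-C\log\Omega)$.*

*Proof.* Put
$$L'=\max\{L,\Omega^{3/2}\},\qquad D=\Omega^{5/4},\qquad\eta=\frac{e^{L-L'}}{48\Omega^4},\qquad r_0=\sqrt{2\log(1/\eta)}.$$
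Then $\Omega^{3/4}\le Y\le2\Omega$ on $[0,R]$. If $L'>L$, then $\Phi\ge\Omega^2/2$ by (4). In all cases, therefore,
$$\log(1/\eta)\le C\Phi^{3/4}+C\log\Omega.\tag{10}$$
Fix a large universal constant $R_0$. If $R^2\le r_0^2+R_0^2$, then $u=k_{x'}$ suffices. Otherwise let $R'=\sqrt{R^2-r_0^2}\ge R_0$.

**The path.** Let $J$ be the least odd integer that is at least $Y(R')-Y(0)$. Choose $0=s_0<\dots<s_J=R'$ so that the numbers $Y_i=Y(s_i)$ are equally spaced, and put $r_i=s_i-s_{i-1}$. The spacing of the $Y_i$ is at most $1$. If $J\ge3$, it is at least $1/3$, so $r_i\ge\frac8{3\pi}\Omega^{3/2}\ge D$. Moreover,
$$J-1\le2\big(Y(R)-Y(0)\big)\le2\Psi(R)/Y(R)\le4\Phi/\Omega.\tag{11}$$

Start with a vertical segment of length $r_0$. Continue with rightward horizontal segments of lengths $r_1,\dots,r_J$, separated by vertical segments of length $D$ that go alternately up and down. Since $J$ is odd, the endpoints are at distance $R$, and we take them to be $x'$ and $x$. The path stays within $2R$ of $x'$. Any two nonadjacent segments are at distance at least $D$.

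**The relays.** Leave the initial segment empty. Consider the $i$th horizontal segment, or the vertical segment that follows it, and let $r$ be its length. Put
$$h_0=\max\Big\{\frac\pi{2Y_{i-1}},\frac{3\log r}r\Big\},\qquad N=\lfloor r/h_0\rfloor,\qquad h=r/N.$$
Then $h_0\le h\le1/2$ and $e^{rh}\ge r^3\ge8/h^2$, so we may place the set of Lemma A.2 on this segment. Since $rh\le rh_0+1$ and $r\le\Omega^3$,
$$\frac{\pi r}{4Y_{i-1}}\le\frac{rh}2\le\frac{\pi r}{4Y_{i-1}}+C\log\Omega.\tag{12}$$
The occupied segments have total length at most $2R$, and $h\ge\pi/(4\Omega)$. Hence the union $T$ of these sets has at most $3\Omega R$ points.

**The unfolded path.** Consider the path in $\mathbb R^{2J}$ with the same segment lengths and relays, but with mutually orthogonal segments. Denote its endpoints by $\tilde x'$ and $\tilde x$, and let $\tilde u=K_T(\tilde x',\cdot)$.

By Lemmas A.2 and A.3, the amplitude $|a_i|$ is multiplied by exactly $\eta$ across the initial segment. Across each later segment, it is multiplied by a factor between $\frac{h^4}{15}e^{-rh/2}$ and $e^{-rh/2}$.

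By (12) and the concavity of $\Psi$, the amplitude is at most $\eta e^{-\Psi(s_{i-1})}$ from the start of the $i$th horizontal segment onward. The coefficients on that segment and on the next one are therefore at most
$$2\eta e^{-\Psi(s_{i-1})}e^{Y_{i-1}^2}=2\eta e^{L'}=\frac m{24\Omega^4}.$$
Split every term into terms with coefficients at most $1$ in absolute value. Since $\Omega R\le\Omega^4$, the number of terms is at most $3\Omega R+m/8$. This is at most $m/4$ when $R\le cm^{3/4}$.

For the final value, note that $r_i\le\frac8\pi Y_i^2$, so
$$\frac{\pi r_i}{4Y_{i-1}}-\big(\Psi(s_i)-\Psi(s_{i-1})\big)\le\frac{\pi r_i}4\Big(\frac1{Y_{i-1}}-\frac1{Y_i}\Big)\le4.$$
Summing over all segments and using (3) and (10)–(12), we obtain
$$\begin{aligned}-\log|\tilde u(\tilde x)|&\le\log(1/\eta)+\Psi(R')+(J-1)D\,\Omega^{-3/4}+CJ\log\Omega\\&\le\Phi+C\Phi^{3/4}+C\log\Omega.\end{aligned}$$
In the last step, $\Phi\Omega^{-1/2}\le C\Phi^{3/4}$ by (4).

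**Folding.** Define $u$ on the planar path with the same coefficients. Kernel values on the two paths agree for points on the same or adjacent segments. For all other pairs, both values lie in $[0,e^{-D^2/2}]$. Since $m\le e^{\Omega^2}$, the functions $u$ and $\tilde u$ differ at corresponding points by at most $me^{-D^2/2}\le\epsilon_0$. The function $\tilde u$ vanishes on $T$, and $|\tilde u(\tilde x)|\ge e^{-C\Omega^2}\ge2\epsilon_0$. The lemma follows. ∎

It remains to realize $u$ by a training set. The next lemma lets us check optimality only approximately.

**Lemma A.5.** *Let $\sigma=1$, and let $f$ be $\mathcal A_S$ or $\mathcal A_{S^{-i}}$. Let $\hat f=\frac1{2\lambda m}\sum_ja_jk_{x_j}$, where the sum is over the same training set. Suppose that each $-a_j$ is a subgradient of $c_l(\cdot,y_j)$ at some point within $\epsilon$ of $\hat f(x_j)$. Then $\|f-\hat f\|^2\le\epsilon/\lambda$.*

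*Proof.* Write $f=\frac1{2\lambda m}\sum_ja_j^*k_{x_j}$, where $-a_j^*$ is a subgradient at $f(x_j)$. By monotonicity of subgradients and $|a_j^*-a_j|\le2$,
$$2\lambda m\|f-\hat f\|^2=\sum_j(a_j^*-a_j)\big(f(x_j)-\hat f(x_j)\big)\le2m\epsilon.\qquad∎$$

**Proof of Theorem 3.2.** Take $u$ from Lemma A.4 in a plane through $x$ and $x'$. Since $\|u\|^2\le u(x')+m\epsilon_0\le\|u\|+1$, we have $\|u\|\le2$.

By (4), $\log\Omega\le C\Phi^{3/4}+C\log\log m$. Also $|u(x)|\ge e^{-C\Omega^2}$, which is much larger than $m\sqrt{\epsilon_0}$. It therefore suffices to find a training set for which $2\lambda m$ times the change in the loss is $|u(x)|+O(m\sqrt{\epsilon_0})$.

*(a)* By symmetry, assume $y'\ge2\tau$. Let $S$ consist of $z_i=z'$, the examples $(t_j,\tau\operatorname{sgn}b_j)$, and enough copies of $(x',0)$. Without $z'$, the zero function has zero loss, so $\mathcal A_{S^{-i}}=0$.

The function $\hat f=u/(2\lambda m)$ is bounded by $\tau$. Give the three kinds of examples the coefficients $1$, $b_j$ and $0$. The number $-b_j$ is a subgradient of the corresponding cost at $0$, so Lemma A.5 applies with $\epsilon=\epsilon_0/(2\lambda m)$. It gives
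$$\|2\lambda m\mathcal A_S-u\|^2\le2m\epsilon_0.$$
By Lemma 2.1, $|\mathcal A_S(x)|\le\tau$. Since $|y|\ge2\tau$, the loss at $z$ changes by exactly $|\mathcal A_S(x)|$.

*(b)* By symmetry, assume $y=y'=-1$. We first add examples that put all the relays on the margin. Take the plane to be $\mathbb R^2\times\{0\}\subset\mathbb R^3$, with $x'=0$. Let $h^2=2\pi e^{-1/8}/(\lambda m)$ and
$$\mathcal G=\{t\in h\mathbb Z^2:\|t\|\le3\Omega^3\}\times\{\pm\tfrac12\},\qquad f_0=\frac1{2\lambda m}\sum_{t\in\mathcal G}k_t.$$
Then $|\mathcal G|\le C\Omega^6\lambda m\le m/4$. Poisson summation and $\lambda m\ge\Omega^3$ give, uniformly in $w\in\mathbb R^2$,
$$\sum_{t\in h\mathbb Z^2}e^{-\|w-t\|^2/2}=\frac{2\pi}{h^2}\big(1+O(e^{-\Omega^3})\big).$$
The points $x$, $x'$ and $t_j$ are at distance at least $\Omega^3$ from the omitted part of the grid. Hence $f_0=1+O(e^{-\Omega^3})$ at these points. On $\mathcal G$ itself,
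$$f_0\le\frac{1+e^{-1/2}}{2e^{-1/8}}+O(e^{-\Omega^3})<0.92.$$

Let $S$ contain the examples below. The last two columns list coefficients that represent $f_0$ on $S^{-i}$ and $f_0-u/(2\lambda m)$ on $S$.

| Examples | Coefficients on $S^{-i}$ | Coefficients on $S$ |
|---|---|---|
| $z_i=(x',-1)$ | absent | $-1$ |
| $(t,+1)$ for $t\in\mathcal G$ | $1$ | $1$ |
| $(t_j,+1)$, if $b_j\le0$ | $0$ | $-b_j$ |
| $(t_j,+1)$ and $(t_j,-1)$, if $b_j>0$ | $1$ and $-1$ | $1-b_j$ and $-1$ |

These are at most $3m/4+1$ examples. Complete $S$ with positive examples of coefficient $1$, and add their terms to $f_0$. Place them so far from each other and from all previous points that the estimates above persist and $f_0<0.92$ at each of them.

For the hinge loss, a positive example admits the coefficient $1$ at predictions below $1$, and every coefficient in $[0,1]$ at the prediction $1$. A negative example admits the coefficient $-1$ at predictions above $-1$. Since $|u|/(2\lambda m)\le\Omega^{-3}$, both columns satisfy Lemma A.5 with $\epsilon=\epsilon_0$. As $\lambda\le1$,
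$$\|2\lambda m(\mathcal A_S-\mathcal A_{S^{-i}})+u\|\le4m\sqrt{\epsilon_0}.$$
Both predictions at $x$ are close to $1$, where the cost of the label $-1$ has slope $1$. This completes the proof. ∎

### A.3 Proofs of Propositions 4.1 and 4.2

Take $x'=0$ and $x=Re_1$, and let $s_j$ be the first coordinate of $t_j$. For $\alpha>0$, define
$$K^\alpha(t,t')=K(t,t')\cosh\big(\alpha\langle t-t',e_1\rangle\big).$$

**Proof of Proposition 4.1.** Let $u$ be the response in Lemma 2.1, and put $w=\gamma/(2\lambda m)$. The derivative of the cost is nondecreasing and $\gamma$-Lipschitz, so $-b_ju(t_j)\ge b_j^2/w$ for $j\ge1$. Set
$$\alpha=\big(2\log(3+3mw)\big)^{-1/2},\qquad\tilde b_j=b_je^{\alpha s_j},\qquad\Gamma=\sum_{j\ge1}\tilde b_j^2/w,\qquad F(\omega)=\sum_j\tilde b_je^{i\langle\omega,t_j\rangle}.$$
For a standard normal vector $\omega$,
$$e^{\alpha^2/2}\,\mathbb E\big[|F(\omega)|^2\cos(\alpha\omega_1)\big]=\sum_{j,k}\tilde b_j\tilde b_kK^\alpha(t_j,t_k)=\sum_je^{2\alpha s_j}b_ju(t_j)\le1-\Gamma.$$
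By Cauchy–Schwarz, $|F|^2\le(1+mw)(1+\Gamma)$. Moreover, $\cos(\alpha\omega_1)\ge\frac12-\frac32\mathbf 1\{|\alpha\omega_1|>1\}$, and this event has probability at most $e^{-1/(2\alpha^2)}=1/(3+3mw)$. Hence
$$\tfrac12e^{\alpha^2/2}\,\mathbb E|F|^2\le1-\Gamma+\tfrac12e^{\alpha^2/2}(1+\Gamma)\le2.$$
The function $\tilde u=\sum_j\tilde b_jk_{t_j}$ has $\|\tilde u\|^2=\mathbb E|F|^2$. Therefore
$$e^{\alpha R}|u(x)|=e^{\alpha^2/2}|\tilde u(x-\alpha e_1)|\le2e^{\alpha^2/4}\le3.\qquad∎$$

**Proof of Proposition 4.2.** Let $\alpha=\sin(\pi/(2\nu))<1$. Shifting the contour in $\omega_1$ shows that the spectral density of $K^\alpha$ is a positive multiple of
$$\operatorname{Re}\big(1+\|\omega\|^2-\alpha^2+2i\alpha\omega_1\big)^{-\nu}.$$
The argument of the base has tangent at most $2\alpha|\omega_1|/(1-\alpha^2+\omega_1^2)\le\alpha/\sqrt{1-\alpha^2}$ in absolute value. That argument is thus at most $\pi/(2\nu)$ in absolute value, so $K^\alpha$ is positive semidefinite.

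Let $u$ be a response. Put $\chi_j=1/(2\cosh\alpha(s_j-R))$ and $\phi_j=e^{\alpha(s_j-R)}\chi_j$. Since $1-\phi_j=e^{-\alpha(s_j-R)}\chi_j$,
$$\tfrac12(\phi_j+\phi_k)=\phi_j\phi_k+\chi_j\chi_k\cosh\alpha(s_j-s_k).$$
Symmetrize (2) and discard the nonnegative term $\|\sum_jb_j\phi_jk_{t_j}\|^2$. This gives
$$\sum_{j,k}b_j\chi_j\,b_k\chi_k\,K^\alpha(t_j,t_k)\le\phi_0\le e^{-2\alpha R}.$$
Finally, $u(x)=2\sum_jb_j\chi_jK^\alpha(t_j,x)$. Cauchy–Schwarz in the RKHS of $K^\alpha$ gives $|u(x)|\le2e^{-\alpha R}$, and Lemma 2.1 completes the proof. ∎
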